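# The Causal Description Gap Under Positivity: Sharp Bounds for Sparse Models With and Without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

The observational distribution of a causal model does not determine its behavior under intervention, and Emadi (2026) measures the missing information in bits. For $n$ binary variables, that work gives a gap of $O(nd\log(en/d))$ for indegree $d$ and a fixed gate library, and $\Theta(n\log n)$ under positivity and faithfulness. We determine how far these bounds can be lowered for sparse positive models. Positivity alone limits the gap to $n\log_2(e(d+1))+O(\log n)$, for arbitrary mechanisms. Our main result is a construction showing that this is optimal to within $o(1)$ bits per variable whenever $d\to\infty$ and $d=o(n)$. It gives one positive distribution with $((1-o(1))ed)^n$ interventionally distinct models of indegree at most $d$. Each has the fewest edges possible, so preferring the sparsest explanation eliminates none of them. The lower bound also holds when every hard-intervention law may be specified with a fixed total-variation error below $1/2$. Under faithfulness, the worst-case gap in the same range is $n\log_2(d/e)+o(n)$. Faithfulness therefore saves asymptotically $2\log_2e\approx2.89$ bits per variable.

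## 1 Introduction

Many causal models can generate one observational distribution and still disagree about interventions [2]. The *causal description gap* of Emadi [1] is the number of bits needed to specify the interventional answers once the observational distribution is known. Causal discovery usually tries to reduce this ambiguity by assuming that every state has positive probability, that each variable has few direct causes, and that the distribution is faithful to the graph. *How many bits does each assumption save?*

We answer this for acyclic structural causal models (SCMs) with $n$ binary variables, independent noises, and at most $d$ parents per variable. The bound in [1] that depends on $d$ requires a finite gate library, and the interventional examples matching it are not positive. The bound in [1] for positive models with unknown graph requires faithfulness and does not depend on $d$.

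**Why a new construction is needed.** We show that a positive distribution admits at most $(e(d+1))^n$ interventionally distinct models of indegree at most $d$. Disjoint copies of the complete-graph example in [1] give only about $(d/e)^n$. No family with a common skeleton closes the difference, since a graph with $dn$ edges has at most $(2d+1)^n$ acyclic orientations. The skeleton must change with the causal order while staying sparse.

**Contributions.**

1. **Upper bound without faithfulness.** A positive distribution and the number of direct effects of each variable determine all intervention laws. The worst-case gap is $\Theta(n\log(d+1))$ for every $1\le d\le n-1$.
2. **A matching construction.** The crossed-cycles family attains the constant $e$ in $(ed)^n$, using only sparsest DAGs. This is the main result.
3. **Robustness.** The lower bound survives any fixed total-variation error $\varepsilon<1/2$ in the hard-intervention laws.
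4. **The value of faithfulness.** A Markov equivalence class of indegree $d$ has at most $(d/e+O(\log(d+1)))^n$ members, and the constant $1/e$ is optimal.

| Assumptions | Worst-case gap | Where |
|---|---|---|
| Finite gate library, indegree $\le d$ | $O(nd\log(en/d))$ | [1] |
| Positive, faithful | $\Theta(n\log n)$ | [1] |
| Positive, indegree $\le d$ | $n\log(ed)+o(n)$ | §4.1–4.2 |
| The same, with a sparsest graph and error $\varepsilon<1/2$ | $n\log(ed)+o(n)$ | §4.3 |
| Positive, faithful, indegree $\le d$ | $n\log(d/e)+o(n)$ | §5 |

*Table 1. The last three rows assume $d\to\infty$ and $d=o(n)$. Throughout, $\log$ has base 2.*

## 2 Related Work

**Description gaps.** We use the framework of [1], including its passage from counts of compatible answers to Kolmogorov complexity. For positive models, our results sharpen its degree-sensitive bound and its proposition on positivity and faithfulness. As in that proposition, we impose no gate library.

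**Minimal and sparsest DAGs.** Each ordering of the variables of a positive distribution defines a minimal DAG [3]. Raskutti and Uhler [4] select those with the fewest edges, and give a four-variable example in which these are not Markov equivalent. Squires et al. [5] search for such orderings by deleting variables from last to first. Recent work studies the compatible DAGs for general binary data [6] and under weakened faithfulness [7]. We know of no earlier result determining how many sparse minimal DAGs one distribution can have.

**Markov equivalence.** Equivalence classes are characterized in [8, 9]. Their sizes have been bounded for trees [12] and for random DAGs [13, 14]. Our extremal bound uses the decomposition by source vertex of He, Jia, and Yu [10]. Ghassami et al. [11] observe that degrees fall at each level of that recursion; we track the clique number instead.

**Encoding arguments.** It is classical that outdegrees determine an acyclic orientation of a fixed graph, so that there are at most $\prod_v(\deg v+1)$ of them; see [15]. Lemma 3.3 extends this to an unknown skeleton, in the spirit of the encodings of Sleator, Tarjan, and Thurston [16]. The branching process in our lower bound was suggested by the appearance of $e$ in the Lovász local lemma [17, 18]. Using a variable to select among dependence structures is the idea behind Bayesian multinets [19].

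## 3 Framework: Minimal DAGs and Description Length

We recall the definitions of [1] and reduce the gap to a count of graphs. Appendix A proves the lemmas.

### 3.1 Models and Gaps

An SCM $M$ has a DAG on $n$ vertices and equations $X_v=f_v(X_{\mathrm{pa}(v)},U_v)\in\{0,1\}$. The noises are independent and finite-valued, with rational probabilities. We call $M$ *positive* if its observational law $\mathsf{Obs}(M)$ has full support. The list $\mathsf{Int}_{\rm all}(M)$ contains the laws under all hard interventions, and $\mathsf{Int}_1(M)$ contains those with at most one target.

**Definition 3.1 (Gaps).** With $K$ denoting prefix Kolmogorov complexity, put
$$\Delta(M)=K(\mathsf{Int}_{\rm all}(M)\mid\mathsf{Obs}(M),n),\qquad \Delta_{2|1}(M)=K(\mathsf{Int}_1(M)\mid\mathsf{Obs}(M),n).$$
Let $\Delta_\varepsilon(M)$ be the length of the shortest program that, given $(\mathsf{Obs}(M),n)$, outputs for each hard intervention a rational law within total variation $\varepsilon$ of the true one.

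We use the counting principle of [1] in the following form. Suppose $N$ models share an observational law, and any one output is correct for at most $A$ of them. By Kraft's inequality, all but a $2^{-c}$ fraction of them require programs of length at least
$$\log(N/A)-c.\tag{1}$$

### 3.2 Minimal DAGs

A law $P$ is *Markov* to a DAG $G$ if $P(x)=\prod_vP(x_v\mid x_{\mathrm{pa}(v)})$. It is also *faithful* to $G$ if it has no conditional independences beyond those implied by $G$. A DAG is *sparsest* for $P$ if it has the fewest edges among all DAGs to which $P$ is Markov.

Let $P$ be positive. For $v\in S$, let $N_S(v)$ be the set of $u\in S\setminus\{v\}$ such that $X_u$ and $X_v$ are dependent given $X_{S\setminus\{u,v\}}$. These are exactly the coordinates on which $P(X_v=1\mid x_{S\setminus\{v\}})$ depends. For an ordering $\pi$, the *minimal DAG* $G_\pi$ gives $v$ the parents $N_S(v)$, where $S$ consists of $v$ and its predecessors.

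**Lemma 3.2 (Answers correspond to minimal DAGs).** Let $P$ be positive and rational.

1. $P$ is Markov to every $G_\pi$. If $P$ is Markov to $G$ and $\pi$ is a topological order of $G$, then $G_\pi\subseteq G$.
2. Each minimal DAG $G$ is the graph of an SCM $M_G$ with law $P$. Every SCM with law $P$ and topological order $\pi$ has the same intervention laws as $M_{G_\pi}$, and they are computable from $(P,G_\pi)$.
3. A minimal DAG $G$ is computable from $\mathsf{Int}_1(M_G)$.

In particular, $\Delta(M)=\Delta_{2|1}(M)\pm O(1)$ for positive models.

**Lemma 3.3 (Outdegrees identify the graph).** A minimal DAG of a positive rational law $P$ is computable from $P$ and its vector of outdegrees.

## 4 The Gap for Sparse Positive Models

We give the upper bound and then the construction that attains it. Appendix B contains the full proofs.

### 4.1 Upper Bound

**Proposition 4.1.** A positive rational law has at most $\binom{m+n}{n}$ minimal DAGs with at most $m$ edges. Every positive SCM of indegree at most $d\le n-1$ satisfies
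$$\Delta(M)\le n\log(e(d+1))+O(\log n).$$

Thus the $\Theta(n\log n)$ gap of the rooted trees in [1] cannot occur in positive models of bounded indegree.

*Proof sketch.* Encode the outdegree vector and apply Lemma 3.3.

### 4.2 The Crossed-Cycles Family

Deleting a vertex from a cycle and joining its two neighbors leaves a cycle. We place each variable on about $d/2$ cycles, so that summing out variables rewires the graph without increasing its degrees. A few selector bits activate one family of disjoint cycles at a time. This prevents new dependences from forming between different cycles.

**Definition 4.2 (Crossed cycles).** Fix an integer $L\ge12$, and let $d$ and $n/d$ be large in terms of $L$. Put $t=L^4$. Let $q$ be the largest integer with
$$q\equiv1\pmod{L!},\qquad(2t+1)q+\lceil\log(tq+1)\rceil\le d.$$
Put $k=tq$, $\ell=\lceil\log(k+1)\rceil$, and $w=n-\ell$.

*Points.* Let $B=\lceil w/(L^tq)\rceil$ and $\Omega=[B]\times\{0,\dots,L-1\}^t\times\mathbb Z_q$. Write points as $(b,g,z)$, and call $g$ the *grid position*. Let $W$ be the first $w$ points in lexicographic order. Since $n/d$ is large, $|\Omega|\le2w$.

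*Blocks.* A *fiber* consists of the $q$ points with given $(b,g)$. For a *direction* $j\in[t]$ and a *slope* $a\in\mathbb Z_q$, a *line* consists of the $L$ points with given $b$, $(g_i)_{i\ne j}$, and $z-ag_j$. Order each line cyclically by $g_j$. The fibers form partition number $0$ of $\Omega$. The $k$ pairs $(j,a)$ give partitions $1,\dots,k$ into lines. Fibers and lines are called *blocks*.

*Laws.* Let $\rho=1/n$, and let $|x|$ count ones. On a line and on a fiber, respectively, define
$$\mu(x)\propto\prod_{i\in\mathbb Z_L}\Bigl(1+\tfrac12(-1)^{x_i+x_{i+1}}\Bigr),\qquad\nu(x)\propto\rho^{2|x|}+\rho^{1+2(q-|x|)}.$$
Let $Q_i$ be the marginal on $W$ of the product of these laws over the blocks of partition $i$.

The $n$ variables are $X_W$ and independent *selectors* $Y_1,\dots,Y_\ell$, with $Y_i\sim\mathrm{Bernoulli}(\beta_i)$ for rational $\beta_i\in(0,1)$. Reading $y\in\{0,1\}^\ell$ as an integer, define the positive law $P$ by
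$$X_W\mid Y=y\ \sim\ Q_{\min(y,k)}.$$

For $S\subseteq W$, let $\Gamma_S$ be the graph on $S$ that joins two points if they share a fiber or are cyclically consecutive among the points of $S$ on a line. For an ordering $\pi$ of $W$, let $D_\pi$ be the DAG whose parents at $v$ are the neighbors of $v$ in $\Gamma_S$, where $S$ consists of $v$ and its predecessors. Let $\mathcal D$ be the set of distinct DAGs $D_\pi$. Form $\widehat D$ from $D$ by adding an edge from every selector to every point.

**Lemma 4.3 (Every member is sparsest).** There is a choice of $\beta$, computable from $(n,d,L)$, for which every $\widehat D$ with $D\in\mathcal D$ is a minimal and sparsest DAG of $P$, of indegree at most $d$.

**Lemma 4.4 (Size of the family).** With an absolute implied constant,
$$\log|\mathcal D|\ge w\Bigl(\log(2ek)-O\Bigl(\frac{\log L}{L}\Bigr)\Bigr).$$

**Theorem 4.5 (Sharp separation).** For every $\eta>0$ there is $C$ such that, whenever $C\le d\le n/C$, there are a positive rational law $P$ on $\{0,1\}^n$ with $K(P\mid n,d)\le C$ and a set $\mathcal G$ of its minimal DAGs with the following properties.

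1. **Sparsity.** Every $G\in\mathcal G$ has indegree at most $d$ and is sparsest for $P$.
2. **Ambiguity.** $\log|\mathcal G|\ge n(\log(ed)-\eta)$.
3. **Lower bound.** For uniform $G\in\mathcal G$ and every $c\ge0$,
$$\Pr\bigl[\Delta_{2|1}(M_G)\ge n(\log(ed)-\eta)-c\bigr]\ge1-2^{-c}.$$

Proposition 4.1 therefore cannot be improved by any fixed number of bits per variable, however small, even if the true graph is known to be sparsest.

*Proof sketch.* Delete the points by a random process. When a point is deleted, each of its roughly $2k$ line neighbors joins a deletion queue with probability $p$ slightly below $1/(2k)$. The grid lets us keep queued points nonadjacent. A point is then queued exactly when its last child is deleted, so the coin tosses can be recovered from the DAG and a small amount of side information. There are about $w/p$ tosses, each with entropy about $p\log(e/p)$. Finally, $2k$ is close to $d$.

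### 4.3 Finite-Precision Robustness

**Theorem 4.6 (Approximate separation).** Fix $0\le\varepsilon<1/2$. If $C$ is large enough in terms of $\eta$ and $\varepsilon$, the family in Theorem 4.5 also satisfies
$$\Pr\bigl[\Delta_\varepsilon(M_G)\ge n(\log(ed)-2\eta)-c\bigr]\ge1-2^{-c}\qquad\text{for all }c\ge0.$$

This statement concerns all hard interventions, including those with many targets.

*Proof sketch.* Two members with close intervention laws agree on every fiber and on all but boundedly many lines of each partition. Their outdegree vectors are then within $O(d)$ in $\ell_1$. By Lemma 3.3, only $2^{\eta n}$ members can be this close to a given one.

## 5 How Faithfulness Changes the Gap

Under faithfulness, the compatible graphs form one Markov equivalence class. We determine how large such a class can be. Appendix C contains the full proofs.

**Theorem 5.1 (Faithful models).** Let $1\le d\le n-1$.

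1. **Upper bound.** The Markov equivalence class of a DAG on $n$ vertices with indegree at most $d$ has at most
$$\Bigl(1+\frac{d+\ln(d+1)}{e}\Bigr)^n$$
members. For a positive faithful SCM on such a DAG, $\Delta(M)$ is at most the logarithm of this number plus $O(1)$.
2. **Lower bound.** Some positive rational law is faithful to $N$ minimal DAGs of indegree at most $d$, where
$$\log N\ge\max\Bigl\{n\log\frac{d+1}{e}-(d+1),\ \frac n4\log(d+1)\Bigr\}.$$

*Proof sketch.* Choosing the source of an undirected component fixes all edges between its distance layers and lowers the clique number of what remains. Each such level adds about $1/e$ to the growth rate. Disjoint cliques give the lower bound.

**Corollary 5.2 (The value of faithfulness).** Let $\Delta^{\rm pos}(n,d)$ be the maximum of $\Delta(M)$ over positive SCMs of indegree at most $d$, and let $\Delta^{\rm faith}(n,d)$ be the maximum over the faithful ones. Both are $\Theta(n\log(d+1))$, uniformly for $1\le d\le n-1$. If $d\to\infty$ and $d=o(n)$, then
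$$\Delta^{\rm pos}(n,d)=n\log(ed)+o(n),\qquad\Delta^{\rm faith}(n,d)=n\log(d/e)+o(n).$$

Some restriction on $d/n$ is necessary: at $d=n-1$, both gaps are $\log n!+O(1)$.

**Remark 5.3 (Other consequences).** Let $d\to\infty$ and $d=o(n)$. By Theorems 4.5 and 5.1, the sparsest DAGs of one distribution can occupy at least $(e^2-o(1))^n$ Markov equivalence classes. Also, there are at most $(d+1)^n$ indegree vectors, so $(e-o(1))^n$ sparsest DAGs can share one. Knowing how many direct effects each variable has closes the gap, whereas knowing how many direct causes it has can leave $\Omega(n)$ bits.

## 6 Conclusion

For positive SCMs with $1\ll d\ll n$, the worst-case description gap is $\log(ed)+o(1)$ bits per variable. Neither a restriction to sparsest graphs nor a fixed total-variation tolerance below $1/2$ reduces it. Faithfulness reduces it by $2\log e+o(1)$ bits per variable. The exact constants for fixed $d$, and for general $d$ proportional to $n$, remain open. Our construction uses context-specific independence and unrestricted mechanisms, and we do not know whether linear Gaussian models or a fixed gate library can attain the same constant.

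## References

[1] S. M. Emadi. The causal description gap: Information-theoretic separations across Pearl's hierarchy. arXiv:2605.02177, 2026.

[2] J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.

[3] T. Verma and J. Pearl. Causal networks: Semantics and expressiveness. *UAI*, 1988.

[4] G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat* 7, 2018. arXiv:1307.0366.

[5] C. Squires, J. Amaniampong, and C. Uhler. Efficient permutation discovery in causal DAGs. arXiv:2011.03610, 2020.

[6] C. Deng and B. Aragam. Differentiable structure learning and causal discovery for general binary data. arXiv:2509.21658, 2025.

[7] C. Hourican and R. Quax. Operationalising weaker faithfulness: Recovery, ambiguity and computational limits. arXiv:2610.31724, 2026.

[8] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

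[9] S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25, 1997.

[10] Y. He, J. Jia, and B. Yu. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *JMLR* 16, 2015.

[11] A. Ghassami, S. Salehkaleybar, N. Kiyavash, and K. Zhang. Counting and sampling from Markov equivalent DAGs using clique trees. *AAAI*, 2019.

[12] A. Radhakrishnan, L. Solus, and C. Uhler. Counting Markov equivalence classes for DAG models on trees. arXiv:1706.06091, 2017.

[13] D. Schmid and A. Sly. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395, 2022.

[14] E. Jahn, F. Eberhardt, and L. J. Schulman. Lower bounds on the size of Markov equivalence classes. *UAI*, 2025.

[15] N. Kahale and L. J. Schulman. Bounds on the chromatic polynomial and on the number of acyclic orientations of a graph. *Combinatorica* 16, 1996.

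[16] D. Sleator, R. Tarjan, and W. Thurston. Short encodings of evolving structures. *SIAM Journal on Discrete Mathematics* 5, 1992.

[17] R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM* 57, 2010.

[18] J. B. Shearer. On a problem of Spencer. *Combinatorica* 5, 1985.

[19] D. Geiger and D. Heckerman. Knowledge representation and inference in similarity networks and Bayesian multinets. *Artificial Intelligence* 82, 1996.

## Appendix A. Proofs for Section 3

Lemma 3.2 collects standard facts, which we prove for completeness.

**Proof of Lemma 3.2.** *Part 1.* By positivity, the conditional law of $X_v$ given its predecessors is defined on a full product set. It is therefore a function of the coordinates on which it depends, which are the parents of $v$ in $G_\pi$. The chain rule gives the Markov property.

If $P$ factorizes over $G$, summing out the variables after $v$ shows that this conditional law equals $P(x_v\mid x_{\mathrm{pa}_G(v)})$. Hence $G_\pi\subseteq G$.

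*Part 2.* Each rational conditional table can be realized with a finite uniform noise, which gives $M_G$. In any SCM with law $P$ and order $\pi$, the noise $U_v$ is independent of the predecessors of $v$. By positivity, for every assignment to those predecessors, the law of $f_v(x_{\mathrm{pa}(v)},U_v)$ is the corresponding conditional law under $P$. Thus, for $x$ consistent with an intervention on $T$,
$$P^{\mathrm{do}(X_T=x_T)}(x)=\prod_{v\notin T}P\bigl(x_v\mid x_{\mathrm{pa}_{G_\pi}(v)}\bigr).\tag{2}$$

*Part 3.* By (2), the ratio $P(x)/P^{\mathrm{do}(X_v=x_v)}(x)$ equals $P(x_v\mid x_{\mathrm{pa}_G(v)})$. The coordinates other than $v$ on which it depends are exactly the parents of $v$. ∎

**Proof of Lemma 3.3.** Let $G$ be minimal, and let $S$ be closed under taking parents. The marginal on $S$ is $\prod_{u\in S}P(x_u\mid x_{\mathrm{pa}(u)})$. If $v\in S$ has no child in $S$, then $x_v$ occurs only in its own factor. Hence $P(x_v\mid x_{S\setminus\{v\}})=P(x_v\mid x_{\mathrm{pa}(v)})$, and minimality gives $\mathrm{pa}(v)=N_S(v)$.

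Start with $S$ equal to the whole vertex set. Suppose inductively that $S$ is closed under parents and that the parents of every vertex outside $S$ are known. Subtracting the known edges from the outdegrees tells us how many children each vertex has in $S$. By acyclicity, some $v\in S$ has none. Compute its parents as $N_S(v)$ and delete it from $S$. This preserves the hypothesis, and $n$ steps recover $G$. ∎

## Appendix B. Proofs for Section 4

### B.1 Upper Bound

**Proof of Proposition 4.1.** There are $\binom{m+n}{n}$ vectors of $n$ nonnegative integers with sum at most $m$, so Lemma 3.3 gives the count. By Lemma 3.2, the answers of $M$ are those of a minimal DAG with at most $dn$ edges. Specify $d$ and the index of its outdegree vector, and use $\binom{(d+1)n}{n}\le(e(d+1))^n$. ∎

### B.2 The Crossed-Cycles Family

Two distinct points share at most one block. Indeed, their grid positions are equal if they share a fiber, and differ in exactly one coordinate $j$ if they share a line. In the second case the slope solves $a(g_j-g'_j)=z-z'$. The solution is unique, because $0<|g_j-g_j'|<L$ and $q$ is coprime to $L!$.

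Write $\bar x$ for the bitwise complement of $x$. Let $\mathrm{Maj}(x)$ be $1$ if $x$ has strictly more ones than zeros, and $0$ otherwise.

**Lemma B.1 (Block laws).** Let $T$ be a subset of a block, and let $v\in T$. Let $\varphi(x)$ be the probability of $X_v=1$ given $X_{T\setminus\{v\}}=x$ under the block law.

1. On a line, $\varphi$ depends exactly on the cyclic neighbors of $v$ in $T$, and $\varphi(x)+\varphi(\bar x)=1$.
2. On a fiber, $\varphi$ is strictly increasing in every coordinate, $\varphi(x)+\varphi(\bar x)<1$, and $|\varphi(x)-\mathrm{Maj}(x)|\le2/n$.

**Proof.** *Part 1.* Use signs $\sigma_i=(-1)^{x_i}$. We have
$$\sum_{\sigma=\pm1}(1+\theta\sigma'\sigma)(1+\theta'\sigma\sigma'')=2(1+\theta\theta'\sigma'\sigma'').$$
So for $|T|\ge2$, the marginal on $T$ has one factor $1+2^{-s}\sigma_u\sigma_{u'}$ for each arc of length $s$ between consecutive points $u,u'$ of $T$. This gives the dependence claim. When $|T|=2$, both factors favor agreement, so they do not cancel. The identity holds because $\mu(x)=\mu(\bar x)$.

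*Part 2.* A sample from $\nu$ is obtained by drawing a bit $\xi$ with odds $\rho$ of being $1$, and taking independent copies of it, each flipped with odds $\rho^2$. Given $i$ ones and $j$ zeros, the odds of $\xi=1$ are $\rho^{1+2j-2i}$. With $\alpha=\rho^2/(1+\rho^2)<1/2$,
$$\varphi(x)=\alpha+(1-2\alpha)\Pr[\xi=1\mid x].$$
This is strictly increasing in each coordinate. The posterior odds at $x$ and $\bar x$ have product $\rho^2<1$. Hence the two posterior probabilities sum to less than $1$, and so do $\varphi(x)$ and $\varphi(\bar x)$. Finally, the posterior odds against $\xi=\mathrm{Maj}(x)$ are at most $\rho$, so the error is at most $\rho+\alpha\le2/n$. ∎

**Proof of Lemma 4.3.** *Degrees and edges.* A point has at most $q-1$ fiber neighbors and $2k$ line neighbors in any $\Gamma_S$. So $\widehat D$ has indegree at most $q-1+2k+\ell\le d$.

In every ordering, a fiber with $s$ points in $W$ contributes $\binom s2$ edges, and a line with $s$ points in $W$ contributes $\max(2s-3,0)$. All members of $\mathcal D$ therefore have the same number $m_0$ of edges. Each point lies on $k$ lines, and there are $k|\Omega|/L\le2kw/L$ lines. For later use, this gives
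$$\#\{\text{edges of }D\text{ within lines}\}\ge2kw(1-3/L).\tag{3}$$

*Minimality.* Put the selectors first, followed by $W$ in the order $\pi$. The selectors are independent, so they have no parents. Given $Y=y$ and the earlier points, the law of $X_v$ is the block conditional for partition $\min(y,k)$. Every partition occurs for some $y$. By Lemma B.1, the parents of $v$ in $W$ are therefore its parents in $D_\pi$.

Changing $y$ from $0$ to the unit vector $\mathbf e_i$ changes $\varphi(x)+\varphi(\bar x)$ from less than $1$ to $1$. So every selector is a parent of $v$, and the minimal DAG is $\widehat D_\pi$.

*Choice of $\beta$.* We require the following for every $J\subseteq[\ell]$.

- (a) $X_u$ and $X_v$ are dependent given $(X_{S\setminus\{u,v\}},Y_J)$ whenever $uv$ is an edge of $\Gamma_S$.
- (b) $X_v$ and $Y_i$ are dependent given $(X_T,Y_J)$ whenever $v\in W$, $T\subseteq W\setminus\{v\}$, and $i\notin J$.

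For $y\in\{0,1\}^\ell$, let $Q^{J,y}$ be the law of $X_W$ given $Y_J=y_J$. Its entries are polynomials in $(\beta_i)_{i\notin J}$. Substituting $\beta_i=y_i$ for these indices gives $Q_{\min(y,k)}$.

For (a), choose $y$ to select the partition in which $u$ and $v$ share a block. By Lemma B.1, for some assignment to $S\setminus\{u,v\}$, the $2\times2$ table of probabilities indexed by $(x_u,x_v)$ has nonzero determinant under $Q_{\min(y,k)}$. The same determinant under $Q^{J,y}$ is thus a nonzero polynomial in $\beta$. Wherever it does not vanish, (a) holds.

For (b), put $Q'=Q^{J\cup\{i\},0}$ and $Q''=Q^{J\cup\{i\},\mathbf e_i}$. Independence would force
$$Q'(X_v=1,x_T)\,Q''(x_T)-Q''(X_v=1,x_T)\,Q'(x_T)=0$$
for every $x_T$. At $\beta=0$, this compares a fiber conditional with a line conditional. As shown above, they differ for some $x_T$. We again obtain a nonzero polynomial.

Finitely many nonzero polynomials are simultaneously nonzero at some rational point of $(0,1)^\ell$. Conditions (a) and (b) are decidable, so we take the first such rational point, in a fixed enumeration, that satisfies them.

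*Sparsest.* Let $P$ be Markov to $G$. Take a topological order $\sigma$ of $G$, with restriction $\pi$ to $W$. By (a), $G_\sigma$ contains $D_\pi$. By (b), it has an edge between every selector and every point. Since $G_\sigma\subseteq G$, the graph $G$ has at least $m_0+\ell w$ edges, which is the number in each $\widehat D$. ∎

**Proof of Lemma 4.4.** Put $p=(1-1/L)/(2k)$. Write $\mathsf H$ for Shannon entropy and $h$ for the binary entropy function.

*The process.* Start with $S=W$, and perform rounds until $S$ is empty. A round proceeds as follows.

1. Let $F$ be the first fiber that meets $S$. Choose a *root* uniformly from $F\cap S$ and put it in a queue. Mark all $t$ directions unused.
2. Let $v$ be the first point in the queue. Examine its line neighbors $u$ in $\Gamma_S$ in lexicographic order. If the direction of the line through $u$ and $v$ is currently unused, toss a coin with heads probability $p$. On heads, append $u$ to the queue and mark that direction used.
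3. Delete $v$ from $S$ and from the queue. If the queue is nonempty, return to step 2.

Let $\pi$ be the reverse of the deletion order, let $D=D_\pi$, and let $R$ be the set of roots. The parents of $v$ in $D$ are its neighbors in $\Gamma_S$ just before its deletion.

*Step 1: each round forms a tree.* Call the points queued in a round its *members*. All current members agree with the root in every unused grid coordinate. Hence a point for which a coin is tossed is not yet a member.

Join each appended point to the point $v$ that appended it. This makes the members a tree. Each tree edge changes one grid coordinate, and different edges change different coordinates. Two members that are not adjacent in the tree therefore differ in at least two grid coordinates, and so share no block.

*Step 2: $(D,R)$ determines every random choice.* We replay the process, so that the current $S$ and queue are known. When a root is chosen, $F\cap S$ is a clique of $D$. The root is the first of these points to be deleted, so it is the unique sink of that clique.

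Next consider a toss for the pair $(v,u)$. We claim that
$$\text{the toss is heads}\iff u\notin R\ \text{ and }\ v\text{ is the only child of }u\text{ in }D[S].\tag{4}$$
In either case $u\to v$ is an edge of $D$.

Suppose the toss is heads. Then $u$ is not a root, and it is deleted in this round. Any other child $v'\in S$ of $u$ is deleted after $v$ and before $u$, so it is a member of this round. But the tree neighbors of $u$ are $v$ and points deleted after $u$. By Step 1, $v'$ shares no block with $u$, a contradiction.

Suppose the toss is tails and $u\notin R$. Since $u$ has not yet been queued, it is later appended by some $v'\in S\setminus\{v\}$. Then $v'$ is a second child of $u$. This proves (4).

Let $\mathcal T$ be the record of all random choices, and put $r=\mathbb E|R|/w$. Subadditivity of entropy and concavity of $h$ give $\mathsf H(R)\le wh(r)$. Therefore
$$\mathsf H(\mathcal T)\le\log|\mathcal D|+wh(r).\tag{5}$$

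*Step 3: roots are rare.* Let $N$ be the number of tosses. Every nonroot accounts for exactly one head, so
$$p\,\mathbb EN=(1-r)w.\tag{6}$$
Each line edge of $D$ is examined once, and it receives a toss unless its direction is used. A round with $s$ members uses fewer than $s$ directions, and each member has at most $2q$ neighbors in each direction. By (3),
$$N\ge2kw(1-3/L)-2q\sum_{\text{rounds}}s^2.$$

Each member tosses at most $2k$ coins. Given the earlier rounds, the size of a round is thus stochastically dominated by the total size $Z$ of a Galton–Watson tree with offspring law $\mathrm{Bin}(2k,p)$. This law has mean $1-1/L$ and variance at most $1$. Conditioning on the first generation gives $\mathbb EZ=L$ and $\operatorname{Var}Z\le L^3$, so $\mathbb EZ^2\le2L^3$.

There are at most $w$ rounds, and $k=L^4q$. Hence
$$\mathbb EN\ge2kw(1-3/L)-4qL^3w=2kw(1-5/L).$$
By (6), $1-r\ge(1-1/L)(1-5/L)$, so $r\le6/L$.

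*Step 4: the record has large entropy.* By the chain rule on the finite decision tree of the process,
$$\mathsf H(\mathcal T)=h(p)\,\mathbb EN+\mathbb E\sum_{\text{rounds}}\log|F\cap S|,$$
where $F\cap S$ is taken at the start of each round. Since $-\ln(1-p)\ge p$,
$$\frac{h(p)}p\ge\log\frac1p+(1-p)\log e\ge\log(2ek)-\frac1k.$$
By (6), the first term is at least $(1-r)w(\log(2ek)-1/k)$.

Suppose fiber $F$ supplies $r_F$ roots. The sizes $|F\cap S|$ at those times are distinct positive integers, so their product is at least $r_F!\ge(r_F/e)^{r_F}$. There are at most $2w/q$ fibers. Apply convexity of $s\mapsto s\log(s/e)$, both across fibers and to the expectation. This shows that the second term is at least $rw\log(rq/(2e))$.

Combining these bounds with (5), and using $k=tq$, gives
$$\frac{\log|\mathcal D|}{w}\ge\log(2ek)-\frac1k-r\log\frac{4e^2t}{r}-h(r).$$
Here $0<r\le6/L\le1/2$ and $k\ge t=L^4$. The three subtracted terms are $O((\log L)/L)$. ∎

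**Proof of Theorem 4.5.** Take $\mathcal G=\{\widehat D:D\in\mathcal D\}$. Lemma 4.3 gives part 1.

Choose $L$ so that the error term in Lemma 4.4 and $\log(1+1/(2t))$ sum to at most $\eta/2$. For this fixed $L$, maximality of $q$ gives $q=d/(2t+1)-O_L(\log d)$. Hence
$$\log(2ek)\ge\log(ed)-\log(1+1/(2t))-O_L\bigl((\log d)/d\bigr).$$
Replacing $w=n-\ell$ by $n$ costs $O(\log^2d)$ bits. Part 2 follows once $C$ is large.

The law $P$ is computable from $(n,d,L)$, so $K(P\mid n,d)\le C$ for large $C$. By Lemma 3.2, the members have distinct $\mathsf{Int}_1$ answers. Part 3 is (1) with $A=1$. ∎

### B.3 Finite-Precision Robustness

**Proof of Theorem 4.6.** Take $C$ large enough that $1-4/n>2\varepsilon$. Suppose one output is $\varepsilon$-accurate for the models of both $D,D'\in\mathcal D$. Under every intervention, their laws are then within total variation $2\varepsilon$.

*Fibers.* Suppose $u$ and $v$ share a fiber, with $u\to v$ in $D$ and $v\to u$ in $D'$. Intervene to set $Y=0$ and to fix every point except $v$. If $v$ has $s$ fiber parents in $D$, set exactly $\lfloor s/2\rfloor$ of those other than $u$ to $1$. The majority of these $s$ parents is then $x_u$.

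By Lemma B.1, $X_v=x_u$ with probability at least $1-2/n$ in the first model. In the second, with probability at least $1-2/n$, $X_v$ takes a value that does not depend on $x_u$. For one choice of $x_u$, the laws are at distance at least $1-4/n$, a contradiction. So $D$ and $D'$ agree on every fiber.

*Lines.* For a line $\lambda$, the induced graphs $D[\lambda\cap W]$ and $D'[\lambda\cap W]$ are minimal DAGs of the same marginal of $\mu$. If they differ, Lemma 3.2 gives an intervention within the line under which their laws $P_1,P_2$ differ. For fixed $L$ there are finitely many such cases. We may therefore choose these interventions so that
$$\sum_x\sqrt{P_1(x)P_2(x)}\le\tau$$
for some $\tau=\tau(L)\in(0,1)$.

Suppose $D$ and $D'$ differ on $s$ lines of partition $i$. Set $Y=i$ and perform the chosen interventions on all $s$ lines together. By (2), both resulting laws are products over the lines of this partition. The displayed sum is multiplicative over products, and total variation is at least one minus that sum. Thus $1-\tau^s\le2\varepsilon$, and $s\le\kappa$ for an integer $\kappa=\kappa(L,\varepsilon)$.

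*Counting.* A line carries at most $2L$ edges in each graph. The outdegree vectors of $\widehat D$ and $\widehat D'$ are therefore within $\ell_1$ distance
$$\Lambda=4L\kappa k\le2L\kappa d.$$
Splitting a vector into positive and negative parts shows that at most $\binom{2n+\Lambda}{\Lambda}$ vectors in $\mathbb Z^n$ have norm at most $\Lambda$. Since $\Lambda/n\le2L\kappa/C$, this number is at most $2^{\eta n}$ for large $C$. By Lemma 3.3, one output is accurate for at most $2^{\eta n}$ members. Apply (1) with $A=2^{\eta n}$. ∎

## Appendix C. Proofs for Section 5

Call an acyclic orientation of an undirected graph $H$ *moral* if the parents of every vertex form a clique. Let $a(H)$ be the number of moral orientations. Define
$$\gamma_0=1,\qquad\gamma_{j+1}=\gamma_j\exp\Bigl(\frac1{e\gamma_j}\Bigr).$$

**Lemma C.1.** If $H$ has $s$ vertices and no clique on more than $j+1$ vertices, then $a(H)\le\gamma_j^s$. Moreover, $\gamma_j\le1+(j+\ln(j+1))/e$.

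**Proof.** We use induction on $j$. For $j=0$ there are no edges and $a(H)=1$. For $j\ge1$ we may assume $H$ is connected, since both sides multiply over components.

Consider a moral orientation with a source $o$. Every shortest path $o=v_0,v_1,\dots$ is directed away from $o$. Otherwise its first backward edge would give $v_{i-1}\to v_i\leftarrow v_{i+1}$ with $v_{i-1}$ and $v_{i+1}$ nonadjacent. Thus $o$ determines the direction of every edge between different distance layers.

Let $H_o$ be the graph on the other $s-1$ vertices formed by the edges within layers. The orientation is determined by $o$ and its restriction to $H_o$, and this restriction is moral.

In any clique of $H_o$, the last vertex has all the others as parents, and it also has a parent in the preceding layer. Adding that parent gives a clique of $H$. Hence cliques of $H_o$ have at most $j$ vertices. Sum over the vertices $o$ that occur as sources, and use $y\le e^{y/e}$ with $y=s/\gamma_{j-1}$:
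$$a(H)\le s\,\gamma_{j-1}^{s-1}\le\gamma_{j-1}^s\exp\Bigl(\frac{s}{e\gamma_{j-1}}\Bigr)=\gamma_j^s.$$

For the last claim, use $1+y\le e^y\le1+y+y^2$ on $[0,1]$. The first inequality gives $\gamma_j\ge1+j/e$. The second then gives
$$\gamma_{j+1}-\gamma_j\le\frac1e+\frac1{e(e+j)}.$$
Summing and using $\sum_{i=0}^{j-1}1/(e+i)\le\ln(j+1)$ completes the proof. ∎

**Proof of Theorem 5.1.** *Part 1.* We use two published facts.

- Markov equivalent DAGs have the same skeleton and the same v-structures, that is, triples $u\to v\leftarrow u'$ with $u,u'$ nonadjacent [8].
- Let $H$ be the graph of skeleton edges whose direction varies within the class. Each connected component of $H$ is an induced subgraph of the skeleton, because the essential graph is a chain graph [9].

Suppose a member orients two edges of $H$ as $u\to v\leftarrow u'$. They cannot form a v-structure, since their directions vary. So $u$ and $u'$ are adjacent in the skeleton, and hence in $H$. Each member therefore restricts to a moral orientation of $H$, and it is determined by this restriction. Cliques have at most $d+1$ vertices, so Lemma C.1 gives the count.

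For a positive faithful SCM, the equivalence class is computable from $P$: it consists of the DAGs that imply exactly the conditional independences of $P$. The index of the true graph in this list determines all intervention laws, by Lemma 3.2.

*Part 2.* Partition the variables into groups of size $d+1$ and one remainder of size $s\le d$. Make the groups independent, and give each the fiber law $\nu$ for its size. By Lemma B.1, two variables in one group are dependent given any set of other variables. Every choice of a complete DAG in each group is therefore a minimal DAG to which the law is faithful. This gives
$$N=((d+1)!)^{\lfloor n/(d+1)\rfloor}\,s!.$$
From $m!\ge(m/e)^m$ we get
$$\log N\ge n\log\frac{d+1}e-s\log\frac{d+1}s\ge n\log\frac{d+1}e-(d+1),$$
where the term in $s$ is zero if $s=0$. The full groups cover at least $n/2$ variables, and $m!\ge m^{m/2}$. This gives the other bound. ∎

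**Proof of Corollary 5.2.** Proposition 4.1, Theorem 5.1(2), and (1) give the order $n\log(d+1)$ for both maxima. Now let $d\to\infty$ and $d=o(n)$. Theorem 4.5 eventually applies for every fixed $\eta>0$, and it matches Proposition 4.1 up to $\eta n+o(n)$. This gives the first formula. Both bounds in Theorem 5.1 equal $n\log(d/e)+o(n)$ on the logarithmic scale, which gives the second.

For the comment on $d=n-1$, a positive law has at most $n!$ minimal DAGs, and the example above has exactly $n!$. ∎
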